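\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{The Effective Mini-Batch Size of Coded Stochastic ADMM with Data-Dependent Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In edge learning, an agent divides a mini-batch among $K$ computing nodes and proceeds without the $S$ slowest. Coded stochastic ADMM protects the mini-batch with an exact gradient code, so that $M$ gradient evaluations buy only $M/(S+1)$ samples. Such protection matters when slowness depends on the samples. We ask how many samples the $M$ evaluations are worth in that case, under the best linear code and the best decoder. We determine the minimax error up to a constant factor for all $S\le K/2$, all loads, all dimensions and every finite moment order $q\ge2$. If only the variance is bounded, $M/(S+1)$ is the optimal order. With any higher moment and a large enough load, the answer is $M/(1+S/\sqrt{Kr})$, where $r$ is the effective rank of the gradient noise. A sparse expander code attains this order, even against corrupted replies. For bounded $r$ and a constant fraction of stragglers, it gains a factor of order $\sqrt K$ over exact coding, over fractional repetition, and over every uncoded scheme. The converse holds for all linear codes and rests on a Gaussian coupling that hides a change of the mean in a few erased messages. We also derive nearly matching bounds on the resulting computation cost of incremental ADMM.
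\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors}, vehicles and mobile devices produce more data than can conveniently be moved to one server. Models are therefore often trained near the data, by agents that delegate gradient computations to nearby edge computing nodes (ECNs). With $N$ agents, the task takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi}\,F_i(x;\xi).
\end{equation}
Incremental versions of the alternating direction method of multipliers (ADMM) solve (\ref{eq:problem}) by passing a single token, either along a random walk \cite{walkman} or around a Hamiltonian cycle \cite{iadmm}.

The token is delayed whenever the active agent waits for a slow ECN. Chen \emph{et al.} \cite{source} remove this delay in their coded stochastic incremental ADMM (csI-ADMM) by applying the gradient codes of \cite{tandon} to each mini-batch. To tolerate any $S$ stragglers among $K$ ECNs, each sample is processed $S+1$ times. They conclude that a budget of $M$ gradient evaluations supports a mini-batch of size
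\begin{equation}\label{eq:old}
\overline M=\frac{M}{S+1}.
\end{equation}

The agent, however, needs the population gradient, and has no particular use for the exact sum of a random mini-batch. If the stragglers are independent of the samples, it can drop them and keep $M(1-S/K)$ samples without any code. Coding is called for when the two are dependent, for instance because long or difficult examples take more time. The missing replies then bias the average. This leads to our question: \emph{if straggling may depend on the data, what is the largest effective mini-batch size, and is it (\ref{eq:old})?}

Approximate gradient codes lower the redundancy by giving up exact recovery. Constructions use expanders \cite{raviv,glasgow}, sparse generator matrices \cite{horii,wang}, and block designs and their probabilistic variants \cite{kadhe,jiang}. Random stragglers are treated in \cite{bitar}. For adversarial stragglers, the usual criterion is the error in the coefficients given to a fixed set of partial gradients. It does not charge for the samples that replication displaces, and it does not use the independence of the samples. For scalar gradients and replication $d$, a squared coefficient error of order $S/d$ and the Cauchy--Schwarz inequality certify only an effective size of order $M/(d+S)$, which is no better than (\ref{eq:old}).

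The closest statistical results concern disjoint batches. If a fraction $\alpha$ of $K$ batches of size $b$ is corrupted, an error of order $\alpha/\sqrt b$ is unavoidable \cite{qiao,yin}. Redundancy has also been used against corrupted replies. DRACO \cite{draco} recovers the exact sum, and DETOX \cite{detox} votes within random groups. ByzShield \cite{byzshield} uses expanders to limit the number of damaged partial gradients, each of which is returned separately, and then aggregates them robustly. In \cite{cra,lad}, robust aggregation is applied to coded gradients of a fixed heterogeneous dataset. To our knowledge, the best accuracy over all linear codes at a given computation budget has not been determined, for either missing or corrupted replies.

We determine it in this paper. Our contributions are the following.
\begin{itemize}
\item We find the minimax mean squared error up to a factor that depends only on the moment order $q$. Under the variance bound of \cite{source} alone, (\ref{eq:old}) has the optimal order. For every $q>2$ and large enough load, it is replaced by
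\begin{equation}\label{eq:new}
\overline M\asymp\frac{M}{1+S/\sqrt{Kr}},
\end{equation}
where $r$ is the effective rank of the gradient noise.
\item We attain (\ref{eq:new}) with one message per ECN and replication of order $1+S/\sqrt{Kr}$. The scheme also tolerates corrupted replies. For $r=1$, it lowers the squared error term $\alpha^2/b$, which is optimal for disjoint batches, to $\alpha/(b\sqrt K)$ with no more work or communication per ECN.
\item We prove the converse for arbitrary linear codes and arbitrary decoders, using erasures only. Its main tool is a sparse coupling governed by the leverage scores of the code.
\item We bound the number of gradient evaluations that incremental ADMM needs for accuracy $\upsilon$. For $q>2$, the leading term is optimal up to a factor $\sqrt{\log(1/\upsilon)}$ among schemes with prescribed linear codes, fresh samples and as few iterations.
\end{itemize}

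Section \ref{sec:model} formulates the problem, and Section \ref{sec:alg} describes the scheme. Section \ref{sec:analysis} contains the results, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $[K]=\{1,\dots,K\}$, and $\mathcal N(\nu,\Sigma)$ for a Gaussian law. The \emph{weight} of a row or column is its number of nonzero entries. For a set $T$ of columns of a matrix, $\Gamma(T)$ is the set of rows with a nonzero entry in $T$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O_q$ hide factors that depend only on $q$.

\section{System Model and Problem Formulation}\label{sec:model}
Consider one iteration, in which agent $i$ sends its model $x$ to its $K$ ECNs. Each ECN can evaluate $b$ sample gradients, so the budget is $M=Kb$. The sample gradients $X_l=\nabla F_i(x;\xi_l)$ are i.i.d.\ with an unknown law $P$. The agent wants their mean $\theta_P=\nabla f_i(x)$.

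A \emph{linear code} is a matrix $A\in\R^{K\times n}$ with row weights at most $b$ and no zero column. The number of samples $n\le M$ is part of the design. ECN $j$ returns the single vector
\begin{equation}
Y_j=\sum_{l=1}^nA_{jl}X_l.
\end{equation}
Stacking vectors as rows, we write $Y=AX$. The code is \emph{uncoded} if all column weights equal one. It is \emph{exact} if $\sum_lX_l$ can be recovered from any $K-S$ messages, as in \cite{source,tandon}. An exact code has column weights at least $S+1$, and hence $n\le M/(S+1)$.

The stragglers form a random set $\mathcal S\subseteq[K]$ with $|\mathcal S|\le S$. Its joint law with $X$ is arbitrary and may depend on $A$ and $P$. A \emph{decoder} $\hat\theta$ is a measurable function of $\mathcal S$ and $(Y_j)_{j\notin\mathcal S}$. For the class $\mathcal P$ of Assumption \ref{as:noise} below, define
\begin{equation}
R(A)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \sup_{\mathcal S}\ \E\norm{\hat\theta-\theta_P}^2 .
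\end{equation}

\begin{assumption}[Gradient noise]\label{as:noise}
Fix $q\in[2,\infty)$ and $\sigma,\delta>0$ with $r=\delta^2/\sigma^2\in[1,p]$. The class $\mathcal P$ consists of all laws on $\R^p$ such that
\[
\E\norm{X_1-\theta_P}^2\le\delta^2,\quad
\sup_{\norm u=1}\E|\ip u{X_1-\theta_P}|^q\le\sigma^q .
\]
\end{assumption}

We call $r$ the effective rank. The variance bound used in \cite{source} is the case $q=2$, $\sigma=\delta$. An intact mini-batch of size $n$ has mean squared error at most $\delta^2/n$, so we define the \emph{effective mini-batch size} by
\begin{equation}
\overline M=\delta^2\big/\inf_AR(A).
\end{equation}
Our goal is to find its order. Throughout, $1\le S\le K/2$.

Our scheme also handles a harsher fault model. With \emph{corrupted replies}, an unknown set $\mathcal B$ of the responding ECNs returns arbitrary vectors, subject to $|\mathcal S|+2|\mathcal B|\le S$. The faults may again depend on all the samples.

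\section{Proposed Coded Stochastic ADMM Algorithm}\label{sec:alg}
We use the stochastic incremental ADMM of \cite{source} with penalty $\rho$, unit dual step and no proximal term. All variables start at zero. In iteration $k$, agent $i=i_k=((k-1)\bmod N)+1$ obtains an estimate $\mathcal G^k$ of $\nabla f_i(x_i^k)$ and sets
\begin{subequations}\label{eq:admm}
\begin{align}
x_i^{k+1}&=z^k+(y_i^k-\mathcal G^k)/\rho,\\
y_i^{k+1}&=y_i^k+\rho(z^k-x_i^{k+1}),\\
z^{k+1}&=z^k+\tfrac1N\big[x_i^{k+1}-x_i^k-\tfrac1\rho(y_i^{k+1}-y_i^k)\big].
\end{align}
\end{subequations}
The other agents keep their variables. What we change is the way $\mathcal G^k$ is obtained.

\subsection{Sparse Coding of the Mini-Batch}
We split the samples into $m$ blocks and give each block to at most $d$ ECNs. The code keeps $m$ of order $K$ while allowing only $O(S/d)$ blocks to be lost. The lost fraction thus falls as $d$ grows. Under fractional repetition there are only $K/d$ distinct messages, and the lost fraction stays of order $S/K$ until $d$ exceeds $S$.

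For $H\in\R^{K\times m}$ and $\mathcal F\subseteq[K]$, let $U(\mathcal F)\subseteq[m]$ be the union of the supports of all $v\in\R^m$ such that $Hv$ vanishes outside $\mathcal F$. The blocks outside $U(\mathcal F)$ are determined by the messages outside $\mathcal F$.

\begin{lemma}\label{lem:code}
Let $K\ge4$, $d\ge32$ and $m=\lfloor K/4\rfloor$. There is $H\in\R^{K\times m}$ with row and column weights at most $d$ such that $|U(\mathcal F)|\le32S/d$ whenever $|\mathcal F|\le S$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

Let $d_*=\min\{b,\lceil S/\sqrt{Kr}\,\rceil\}$. If $d_*\ge160$, take $d=d_*$, take $m$ and $H$ from Lemma \ref{lem:code}, and set $\epsilon=32S/(dm)$. Otherwise take $d=1$, $m=K$, $H=I_K$ and $\epsilon=S/K$. The block size is $B=\lfloor b/d\rfloor$. In both cases $|U(\mathcal F)|\le\epsilon m$ for $|\mathcal F|\le S$, and
\begin{equation}\label{eq:par}
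\begin{gathered}
d\le d_*\le160d,\qquad m\ge K/5,\qquad B\ge b/(2d),\\
1/K\le\epsilon\le\min\{1/2,\ 160S/(dK)\}.
\end{gathered}
\end{equation}
Let $Z_l$ be the average gradient of block $l$. ECN $j$ returns $Y_j=\sum_lH_{jl}Z_l$, which takes at most $dB\le b$ evaluations.

\subsection{Decoding Schemes}
The \emph{averaging decoder} solves the received linear equations for the $Z_l$ with $l\notin U(\mathcal S)$ and returns their average. It needs only Gaussian elimination.

The optimal order is attained by a minimum distance decoder in the sense of \cite{donoho}. As in \cite{bahmani}, it uses the empirical characteristic function near the origin. Robust estimation from block averages is also the approach of \cite{minsker}. Set
\begin{equation}\label{eq:t}
\lambda=\min\Big\{\frac1{2\sqrt B},\Big(\frac\epsilon B\Big)^{1/q}\Big\},\qquad t=\frac{B\lambda}\sigma .
\end{equation}
Let $\mathcal T$ consist of the three functions $|s|$, $\sin(ts)/t$ and $(\cos(ts)-1)/t$ of $s\in\R$. For $\zeta\in\R^{m\times p}$ and $P\in\mathcal P$, put
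\begin{multline}
W(\zeta,P)=\max_{\psi\in\mathcal T}\sup_{\norm u\le1}\Big|\frac1m\sum_{l=1}^m\psi(\ip u{\zeta_l-\theta_P})\\
-\E_P\,\psi(\ip u{Z_1-\theta_P})\Big|,
\end{multline}
where $Z_1$ is the average of $B$ draws from $P$. Call $\zeta$ \emph{consistent} if $H\zeta$ agrees with all but at most $(S-|\mathcal S|)/2$ of the received messages. The \emph{minimum distance decoder} chooses a consistent $\hat\zeta$ and a law $\hat P\in\mathcal P$ that minimize $W$ to within $\delta/\sqrt{mB}$, and returns $\theta_{\hat P}$.

This choice can be made measurably by searching a countable dense family. Indeed, the consistent arrays form a finite union of affine spaces, and $P$ enters $W$ only through $\theta_P$ and three continuous functions on the unit ball. Algorithm \ref{alg} summarizes the method.

\begin{algorithm}[t]
\caption{Sparsely coded stochastic incremental ADMM}\label{alg}
\begin{algorithmic}[1]
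\STATE \textbf{input}: penalty $\rho$ and loads $b_1,b_2,\dots$
\FOR{$k=1,2,\dots$}
\STATE Agent $i=i_k$ receives $z^k$ and forms $H,m,B$ for $b=b_k$.
\STATE It draws $m$ fresh blocks of $B$ samples, assigns block $l$ to the ECNs $j$ with $H_{jl}\ne0$, and broadcasts $x_i^k$.
\STATE Each ECN $j$ computes and returns $\sum_lH_{jl}Z_l$.
\STATE The agent decodes $\mathcal G^k$ without the stragglers.
\STATE It applies (\ref{eq:admm}) and passes $z^{k+1}$ to agent $i_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analyses}\label{sec:analysis}
We first give matching bounds for one iteration. We then deduce the effective mini-batch size and the cost of a whole run.

\subsection{Estimation Error Analysis}
Define
\begin{equation}\label{eq:psi}
\Psi=\frac{\delta^2}M\Big(1+\frac S{\sqrt{Kr}}\Big)+\sigma^2\Big(\frac SM\Big)^{2-2/q}.
\end{equation}

\begin{theorem}[Achievability]\label{thm:upper}
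Let $P\in\mathcal P$, and use the code of Section \ref{sec:alg}.
\begin{enumerate}
\item The minimum distance decoder has $\E\norm{\hat\theta-\theta_P}^2\lesssim\Psi$, even with corrupted replies.
\item Suppose that no reply is corrupted and that $\E e^{\ip v{X_1-\theta_P}}\le e^{\sigma^2\norm v^2/2}$ for all $v$. Then the averaging decoder has $\E\norm{\hat\theta-\theta_P}^2\lesssim\Psi\log K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:lower}
Every linear code satisfies $R(A)\gtrsim\Psi$. Moreover, if $A$ has $n$ columns, each of weight at most $d$, then
\begin{equation}\label{eq:tradeoff}
R(A)\gtrsim\frac{\delta^2}n+\frac{\sigma^2S^2}{dKM}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

Hence $\inf_AR(A)\asymp\Psi$, and allowing corrupted replies does not change the order.

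\begin{remark}
If every sample is replicated $d$ times, then $n\le M/d$. The first term of (\ref{eq:tradeoff}) is the sampling variance, which grows with $d$. The second is the squared selection bias, which falls with $d$. They balance at $d=S/\sqrt{Kr}$. The first assertion of Theorem \ref{thm:lower} shows that mixing different replication levels does not help. The last term of (\ref{eq:psi}) is the familiar cost of contaminating a fraction $S/M$ of samples with $q$ moments; see, e.g., \cite{minsker}. The rest of the lower bound holds already for Gaussian laws.
\end{remark}

\subsection{The Impact of Straggling Nodes}
\begin{corollary}[Effective mini-batch size]\label{cor:batch}\leavevmode
\begin{enumerate}
\item If $q=2$ and $\sigma=\delta$, then $\overline M\asymp M/(S+1)$.
\item If $q>2$ and $b\ge(K/r)^{q/(2q-4)}$, then (\ref{eq:new}) holds.
\item Every exact code has $R(A)\gtrsim\delta^2(S+1)/M$. Every uncoded scheme has $R(A)\gtrsim\delta^2(1+S^2/(Kr))/M$. Every fractional repetition code obeys at least one of these two bounds.
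\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In 1), the last term of (\ref{eq:psi}) equals $\delta^2S/M$. In 2), $S/M\le1/b$ gives $(S/M)^{1-2/q}\le\sqrt{r/K}$, so the last term is at most $\delta^2S/(M\sqrt{Kr})$.

The first two claims of 3) are (\ref{eq:tradeoff}) with $n\le M/(S+1)$ and with $d=1$. A fractional repetition code has $K/d$ groups of $d$ ECNs. The groups hold disjoint samples, and the members of a group send the same message. If $d>S$, then $n\le M/(S+1)$. Otherwise $\lfloor S/d\rfloor\ge S/(2d)$ whole groups can straggle, and we apply the uncoded bound with parameters $(K/d,\lfloor S/d\rfloor,M/d)$.
\end{IEEEproof}

For example, let $r=1$, $S=K/2$, $q=4$ and $b\ge K$. With any decoder, the three families in 3) extract $O(b)$ effective samples, the output of a constant number of ECNs. The optimal code extracts order $b\sqrt K$. In the other direction, coding improves the order only if $S/\sqrt{Kr}$ is large, since our scheme is uncoded otherwise. In particular, no code helps by more than a constant factor when $r\ge K$.

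\subsection{Communication and Computation Analysis}
\begin{assumption}[Losses and samples]\label{as:loss}
Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\norm{\nabla f_i(0)}\le\phi$. Given the past, the sample gradients of iteration $k$ are i.i.d.\ with mean $\nabla f_{i_k}(x_{i_k}^k)$ and a law in $\mathcal P$.
\end{assumption}

Let $x^*$ solve (\ref{eq:problem}). In the next statement, constants may depend on $q,N,\mu,L,\phi,\rho$, but not on $K,S,p,\sigma,\delta,\upsilon$.

\begin{corollary}[Total cost]\label{cor:admm}
Let Assumption \ref{as:loss} hold. There is $\rho_0=\rho_0(N,\mu,L)$ such that the following holds for $\rho\ge\rho_0$ and all small $\upsilon>0$.
\begin{enumerate}
\item With suitable loads and the minimum distance decoder, Algorithm \ref{alg} reaches $\E\norm{x_{i_k}^{k+1}-x^*}^2\le\upsilon$ after $k=O(\log(1/\upsilon))$ token transmissions. Its total number of gradient evaluations is
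\[
O\Big(\frac{\delta^2}\upsilon\Big(1+\frac S{\sqrt{Kr}}\Big)+S\Big(\frac{\sigma^2}\upsilon\Big)^{\frac q{2q-2}}+Kk\Big).
\]
\item Any method that guarantees this accuracy in $k$ iterations, with fresh samples and linear codes fixed in advance, needs $\Omega\big(\frac{\delta^2}\upsilon(1+S/\sqrt{kKr})\big)$ evaluations. If the codes are exact, it needs $\Omega((S+1)\delta^2/\upsilon)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:admm}.
\end{IEEEproof}

\begin{remark}
For $q>2$, the first term in 1) dominates as $\upsilon\to0$, so the gain over exact coding holds for the whole run. The loads must grow to obtain it. At a fixed load, selection bias need not average out over iterations, whereas exact codes have no such bias.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the order of the effective mini-batch size of linear gradient coding with data-dependent stragglers. The loss factor $S+1$ is necessary under a variance bound alone. With a higher moment and enough load, the optimal factor is $1+S/\sqrt{Kr}$, and the saving carries over to incremental ADMM.

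These are scaling laws in exact arithmetic. We have not optimized the constants and make no claim about small systems. We give no efficient implementation of the minimum distance decoder, while the efficient averaging decoder is within a factor $\log K$ for sub-Gaussian noise. Nonlinear encoders, encoders that mix coordinates, and the range $S>K/2$ are not covered.

\begin{thebibliography}{99}
\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{iadmm} Y. Ye, H. Chen, M. Xiao, M. Skoglund, and H. V. Poor, ``Privacy-preserving incremental ADMM for decentralized consensus optimization,'' arXiv:2003.10615, 2020.
\bibitem{source} H. Chen, Y. Ye, M. Xiao, M. Skoglund, and H. V. Poor, ``Coded stochastic ADMM for decentralized consensus optimization with edge computing,'' arXiv:2010.00914, 2020.
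\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{raviv} N. Raviv, R. Tandon, A. Dimakis, and I. Tamo, ``Gradient coding from cyclic MDS codes and expander graphs,'' in \emph{Proc. ICML}, 2018.
\bibitem{glasgow} M. Glasgow and M. Wootters, ``Approximate gradient coding with optimal decoding,'' arXiv:2006.09638, 2020.
\bibitem{horii} S. Horii, T. Yoshida, M. Kobayashi, and T. Matsushima, ``Distributed stochastic gradient descent using LDGM codes,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{wang} S. Wang, J. Liu, and N. Shroff, ``Fundamental limits of approximate gradient coding,'' arXiv:1901.08166, 2019.
\bibitem{kadhe} S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, ``Gradient coding based on block designs for mitigating adversarial stragglers,'' arXiv:1904.13373, 2019.
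\bibitem{jiang} Y. Jiang, W. Zhang, and L. Wang, ``Probabilistic gradient coding via structure-preserving sparsification,'' arXiv:2604.10374, 2026.
\bibitem{bitar} R. Bitar, M. Wootters, and S. El Rouayheb, ``Stochastic gradient coding for straggler mitigation in distributed learning,'' arXiv:1905.05383, 2019.
\bibitem{qiao} M. Qiao and G. Valiant, ``Learning discrete distributions from untrusted batches,'' arXiv:1711.08113, 2017.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{Proc. ICML}, 2018.
\bibitem{draco} L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, ``DRACO: Byzantine-resilient distributed training via redundant gradients,'' in \emph{Proc. ICML}, 2018.
\bibitem{detox} S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, ``DETOX: A redundancy-based framework for faster and more robust gradient aggregation,'' in \emph{Proc. NeurIPS}, 2019.
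\bibitem{byzshield} K. Konstantinidis and A. Ramamoorthy, ``ByzShield: An efficient and robust system for distributed training,'' in \emph{Proc. MLSys}, 2021.
\bibitem{cra} C. Li, M. Xiao, and M. Skoglund, ``Coded robust aggregation for distributed learning under Byzantine attacks,'' arXiv:2506.01989, 2025.
\bibitem{lad} C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, ``Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding,'' arXiv:2603.28780, 2026.
\bibitem{donoho} D. L. Donoho and R. C. Liu, ``The `automatic' robustness of minimum distance functionals,'' \emph{Ann. Statist.}, vol. 16, 1988.
\bibitem{bahmani} S. Bahmani, ``Nearly optimal robust mean estimation via empirical characteristic function,'' arXiv:2004.02287, 2020.
\bibitem{minsker} S. Minsker, ``Uniform bounds for robust mean estimators,'' arXiv:1812.03523, 2018.
\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' \emph{SIAM J. Comput.}, vol. 47, 2018.
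\bibitem{tanner} R. M. Tanner, ``Explicit concentrators from generalized $N$-gons,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 5, 1984.
\bibitem{dm} A. L. Dulmage and N. S. Mendelsohn, ``Coverings of bipartite graphs,'' \emph{Canad. J. Math.}, vol. 10, 1958.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{nummelin} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, 1978.
\end{thebibliography}

\appendices
\section{Proofs of Lemma \ref{lem:code} and Theorem \ref{thm:upper}}\label{app:upper}

\begin{IEEEproof}[Proof of Lemma \ref{lem:code}]
By \cite{mss}, for every $K$ and $d\ge3$ there is a sum $J$ of $d$ permutation matrices of order $K$ whose norm on $\bm1^\perp$ is at most $2\sqrt{d-1}$. Let $U$ be a set of $u\ge1$ columns. The entries of $J\bm1_U$ sum to $du$, its support is $\Gamma(U)$, and $\norm{J\bm1_U}^2\le d^2u^2/K+4du$. The Cauchy--Schwarz inequality gives Tanner's bound \cite{tanner} in the form $1/|\Gamma(U)|\le1/K+4/(du)$. Therefore
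\begin{equation}\label{eq:expand}
|\Gamma(U)|\le3K/4\quad\Longrightarrow\quad|\Gamma(U)|\ge du/16 .
\end{equation}

Form $H$ from $m$ columns of $J$ by replacing the nonzero entries with algebraically independent real numbers. In any submatrix of $H$, a set of columns is then linearly independent exactly when it can be matched to distinct rows through nonzero entries.

Fix $\mathcal F$, suppose that $U=U(\mathcal F)$ is nonempty, delete the rows in $\mathcal F$, and write $\Gamma'(\cdot)=\Gamma(\cdot)\setminus\mathcal F$. We claim that $|\Gamma'(U)|<|U|$, a standard fact related to the decomposition of \cite{dm}. The set $U$ is the union of the minimal dependent sets of columns. Let $T$ be one of them. By Hall's theorem, some $T'\subseteq T$ has $|\Gamma'(T')|<|T'|$. Such a $T'$ is dependent, so $T'=T$. Since $T$ has rank $|T|-1$, its columns span the coordinate space $\R^{\Gamma'(T)}$. The columns in $U$ therefore span $\R^{\Gamma'(U)}$. They are dependent, which proves the claim.

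It follows that $|\Gamma(U)|<S+|U|\le3K/4$. By (\ref{eq:expand}), $(d/16-1)|U|<S$, and $d/16-1\ge d/32$.
\end{IEEEproof}

The next lemma is deterministic.

\begin{lemma}\label{lem:stable}
Let $\zeta,\tilde\zeta\in\R^{m\times p}$ differ in at most $\epsilon m$ rows, where $0<\epsilon\le1/2$. If $P,\tilde P\in\mathcal P$ satisfy $W(\zeta,P)\le w$ and $W(\tilde\zeta,\tilde P)\le w$, then
\[
\norm{\theta_P-\theta_{\tilde P}}\lesssim w+\frac{\sigma\epsilon}{\sqrt B}+\sigma\Big(\frac\epsilon B\Big)^{1-1/q}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\theta_P-\theta_{\tilde P}=\Lambda u$ with $\Lambda\ge0$ and $\norm u=1$. At least $m/2$ rows are common to the two arrays. For each of them,
$\Lambda\le|\ip u{\zeta_l-\theta_P}|+|\ip u{\tilde\zeta_l-\theta_{\tilde P}}|$.
Since $\E_P|\ip u{Z_1-\theta_P}|\le\sigma/\sqrt B$, and likewise for $\tilde P$, the test function $|s|$ gives
\[
\Lambda\le4(\sigma/\sqrt B+w).
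\]
This suffices if $\epsilon>1/16$. It also suffices if $tw>1/32$, because then $\sigma/\sqrt B\le1/(2t)\le16w$. We may thus assume that $\vartheta=2\epsilon+4tw\le1/4$.

Let $\varphi$ be the characteristic function of $\ip u{X_1-\theta_P}$ under $P$, and let $\Phi(\omega)=\varphi(\omega/B)^B$ be that of the centered block average. Define $\tilde\varphi,\tilde\Phi$ likewise. For $|\omega|\le t$, the variance bound and (\ref{eq:t}) show that $\Phi(\omega)$, $\tilde\Phi(\omega)$, $\varphi(\omega/B)$ and $\tilde\varphi(\omega/B)$ all lie within $1/8$ of $1$. The trigonometric test functions at the vector $\omega u/t$ give
\[
\Big|\frac1m\sum_le^{\mathrm i\omega\ip u{\zeta_l-\theta_P}}-\Phi(\omega)\Big|\le2tw,
\]
and similarly for $\tilde\zeta,\tilde P$. After multiplying the first sum by $e^{\mathrm i\omega\Lambda}$, the two sums differ in at most $\epsilon m$ terms. Hence
\begin{equation}\label{eq:cf}
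|e^{\mathrm i\omega\Lambda}\Phi(\omega)-\tilde\Phi(\omega)|\le\vartheta,\qquad|\omega|\le t .
\end{equation}
Using principal logarithms, set
\[
g(\omega)=\mathrm i\omega\Lambda+B\log\varphi(\omega/B)-B\log\tilde\varphi(\omega/B).
\]
By (\ref{eq:cf}), $|e^{g}-1|\le8\vartheta/7\le2/7$ on $[-t,t]$. As $g$ is continuous and $g(0)=0$, it is the principal logarithm of $e^g$. Thus $|g|\le2\vartheta$ on $[-t,t]$.

Let $\ell=\lceil q\rceil-1\ge1$. The Taylor polynomial of $e^{\mathrm is}$ of degree $\ell$ has error at most $2|s|^q$. The centered variable has mean zero, and its $j$th absolute moment is at most $\sigma^j$ for $j\le q$. Take expectations and substitute into the series of $\log(1+\cdot)$. For $|\sigma s|\le1/2$, this shows that $\log\varphi(s)$ is within $O_q(|\sigma s|^q)$ of a polynomial of degree at most $\ell$ with no constant or linear term. The same holds for $\tilde\varphi$.

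Consequently, on $[-t,t]$ the function $g$ is within $O_q(B\lambda^q)=O_q(\epsilon)$ of a polynomial of degree at most $\ell$ with linear coefficient $\mathrm i\Lambda$. That polynomial is $O_q(\epsilon+tw)$ on $[-t,t]$. Rescale the interval to $[-1,1]$. All norms on polynomials of degree at most $\ell$ are equivalent, so $t\Lambda\lesssim\epsilon+tw$. Finally,
$\epsilon/t=\sigma\max\{2\epsilon/\sqrt B,(\epsilon/B)^{1-1/q}\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Write $\bar Z_l=Z_l-\theta_P$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{lt} each cost a factor $2$ in $L^2$. With independent random signs $\varepsilon_l$, they give
\begin{multline}\label{eq:contraction}
\E\sup_{\norm u\le1}\Big|\frac1m\sum_l\psi(\ip u{\bar Z_l})-\E\psi(\ip u{\bar Z_1})\Big|^2\\
\le16\,\E\Big\lVert\frac1m\sum_l\varepsilon_l\bar Z_l\Big\rVert^2\le\frac{16\delta^2}{mB}.
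\end{multline}
In particular, $\E W(Z,P)^2\le48\delta^2/(mB)$.

\emph{Part 1).} The true array $Z$ is consistent, so
$W(\hat\zeta,\hat P)\le W(Z,P)+\delta/\sqrt{mB}$.
Since $\hat\zeta$ is consistent too, $H(\hat\zeta-Z)$ vanishes outside a set $\mathcal F$ of at most $S$ rows. Hence $\hat\zeta$ and $Z$ agree outside $U(\mathcal F)$, which has at most $\epsilon m$ elements. Lemma \ref{lem:stable} and (\ref{eq:par}) yield
\begin{align}
\E\norm{\hat\theta-\theta_P}^2
&\lesssim\frac{\delta^2}{mB}+\frac{\sigma^2\epsilon^2}B+\sigma^2\Big(\frac\epsilon B\Big)^{2-2/q}\notag\\
&\lesssim\frac{d_*\delta^2}M+\frac{\sigma^2S^2}{d_*KM}+\sigma^2\Big(\frac SM\Big)^{2-2/q}.\label{eq:three}
\end{align}
The first term is at most $\Psi$, since $d_*\le1+S/\sqrt{Kr}$. If $d_*=\lceil S/\sqrt{Kr}\,\rceil$, the second is at most $\delta^2S/(M\sqrt{Kr})$. If $d_*=b$, it equals $\sigma^2(S/M)^2$ and is at most the third.

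\emph{Part 2).} Let $U=U(\mathcal S)$. Since $|U|\le\epsilon m\le m/2$,
\[
\norm{\hat\theta-\theta_P}\le2\Big\lVert\frac1m\sum_{l=1}^m\bar Z_l\Big\rVert+2\Big\lVert\frac1m\sum_{l\in U}\bar Z_l\Big\rVert .
\]
For every $a\ge0$, the last norm is at most
\[
\epsilon a+\sup_{\norm u\le1}\frac1m\sum_{l=1}^m(\ip u{\bar Z_l}-a)_+ .
\]
Take $a=\sigma\sqrt{2\log(1/\epsilon)/B}$. The sub-Gaussian tail bound gives
\[
\E(\ip u{\bar Z_1}-a)_+\le\int_a^\infty e^{-Bs^2/(2\sigma^2)}ds\le\frac{2\epsilon\sigma}{\sqrt B}.
\]
Applying (\ref{eq:contraction}) to $\psi(s)=(s-a)_+$, we obtain
\[
\E\norm{\hat\theta-\theta_P}^2\lesssim\frac{\delta^2}{mB}+\frac{\sigma^2\epsilon^2\log(1/\epsilon)}B .
\]
Now use $\epsilon\ge1/K$ and bound the two terms as in (\ref{eq:three}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first couple the encodings of two Gaussian samples so that they differ in few messages. The shifted sample is given a slightly larger variance. This lets us apply the splitting device of \cite{nummelin} once for each column of the code, and makes the set of affected columns independent of the unshifted encoding.

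\begin{lemma}[Sparse coupling]\label{lem:couple}
Let $A\in\R^{K\times n}$ have nonzero columns $a_1,\dots,a_n$. Let $h_1,\dots,h_n$ be the diagonal entries of the orthogonal projector onto its row space, so that $\sum_lh_l\le K$. For all $\Delta,\eta>0$ there are random vectors $\chi,\chi^0\in\R^K$ and a random set $T\subseteq[n]$ such that
\begin{enumerate}
\item $\chi\sim\mathcal N(\Delta A\bm1,(1+\eta)AA^\top)$ and $\chi^0\sim\mathcal N(0,AA^\top)$;
\item $T$ is independent of $\chi^0$, and $\chi=\chi^0$ outside $\Gamma(T)$;
\item $\Pr(l\in T)\le\eta h_l/2+\Delta^2/(2\eta)$ for every $l$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the columns of $V$ be an orthonormal basis of the row space of $A$, and let $v_l^\top$ be the $l$th row of $V$. Then $\sum_lv_lv_l^\top=I$ and $\norm{v_l}^2=h_l$. Also $AVV^\top=A$, so $AVv_l=a_l$ and $v_l\ne0$. Define
\[
\nu_l=\Delta\sum_{j\le l}v_j,\qquad\Sigma_l=I+\eta\sum_{j\le l}v_jv_j^\top,
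\]
and $s_l^2=1/(v_l^\top\Sigma_{l-1}^{-1}v_l)$. Since $\Sigma_{l-1}\succeq I$, we have $s_l^2\ge1/h_l$.

For real $\omega$, the Cauchy--Schwarz inequality gives
\[
\frac{(\omega-\Delta)^2}{s_l^2+\eta}\le\frac{\omega^2}{s_l^2}+\frac{\Delta^2}\eta .
\]
The density of $\mathcal N(\Delta,s_l^2+\eta)$ is therefore everywhere at least $1-\pi_l$ times that of $\mathcal N(0,s_l^2)$, where
\[
1-\pi_l=\Big(1+\frac\eta{s_l^2}\Big)^{-1/2}e^{-\Delta^2/(2\eta)}\ge1-\frac{\eta h_l}2-\frac{\Delta^2}{2\eta}.
\]
Thus there is a probability law $Q_l$ with
\begin{equation}\label{eq:split}
\mathcal N(\Delta,s_l^2+\eta)=(1-\pi_l)\,\mathcal N(0,s_l^2)+\pi_lQ_l .
\end{equation}

Draw $G_0\sim\mathcal N(0,I)$. Put each $l$ in $T$ with probability $\pi_l$, and draw $\omega_l''\sim Q_l$, all independently. We construct $G_l\sim\mathcal N(\nu_l,\Sigma_l)$ from $G_0$ and the draws with index at most $l$. Given $G_{l-1}$, let
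\[
\omega_l=s_l^2\,v_l^\top\Sigma_{l-1}^{-1}(G_{l-1}-\nu_{l-1}).
\]
Then $\omega_l\sim\mathcal N(0,s_l^2)$, and its covariance with $G_{l-1}$ is $s_l^2v_l$. Hence $\omega_l$ is independent of $G_{l-1}-\omega_lv_l$. Set $\omega_l'=\omega_l''$ if $l\in T$, and $\omega_l'=\omega_l$ otherwise. By (\ref{eq:split}), $\omega_l'\sim\mathcal N(\Delta,s_l^2+\eta)$, and $\omega_l'$ is also independent of $G_{l-1}-\omega_lv_l$. It follows that
\[
G_l=G_{l-1}+(\omega_l'-\omega_l)v_l\sim\mathcal N(\nu_l,\Sigma_l).
\]

Finally, put $\chi=AVG_n$ and $\chi^0=AVG_0$. Since $\nu_n=\Delta V^\top\bm1$ and $\Sigma_n=(1+\eta)I$, they have the stated laws. Their difference is $\sum_{l\in T}(\omega_l'-\omega_l)a_l$, which vanishes outside $\Gamma(T)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
We bound $R(A)$ below by each term separately, using Bayes risks. Let $d_l$ be the weight of column $l$, so that $\sum_ld_l\le M$.

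In Steps 1--4 we use laws on the first $p_0=\lfloor r\rfloor\ge r/2$ coordinates. Put $\varsigma^2=\sigma^2/(2q)$. A standard normal variable has $L^q$ norm at most $\sqrt q$, so every Gaussian law on $\R^{p_0}$ with covariance at most $2\varsigma^2I$ lies in $\mathcal P$. In these steps we rescale so that $\varsigma=1$.

Let $u$ be uniform on $\{\pm p_0^{-1/2}\}^{p_0}$, and let $O$ be any observation. With $I(u;O)$ the mutual information in nats and $\hat u=\E[u\mid O]$, we have
\begin{equation}\label{eq:info}
\E\norm{\hat u-u}^2=1-\E\norm{\hat u}^2\ge1-2I(u;O)/p_0 .
\end{equation}
To see this, note that $\E e^{\ip vu}\le e^{\norm v^2/(2p_0)}$ for all $v$. By the Donsker--Varadhan inequality with $v=p_0\hat u$, the relative entropy of the posterior with respect to the prior is at least $p_0\norm{\hat u}^2/2$. Averaging over $O$ gives (\ref{eq:info}).

\emph{Step 1: Sampling error.} Take $P_u=\mathcal N(\Delta u,I)$ with $\Delta^2=p_0/(2n)$, and no stragglers. Then $I(u;X)\le n\Delta^2/2=p_0/4$. By (\ref{eq:info}), the risk is at least $\Delta^2/2$. Undoing the scaling gives $R(A)\gtrsim\delta^2/n\ge\delta^2/M$.

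\emph{Step 2: Hiding the lightly replicated samples.} For $\eta\in(0,1]$ to be chosen, set
\begin{equation}\label{eq:choice}
D=\frac S{2\eta K},\qquad\Delta^2=\frac{\eta S}{2M},
\end{equation}
and take $P_u=\mathcal N(\Delta u,I+\eta uu^\top)$. Split $A$ into $A_\lo$, with the columns of weight at most $D$, and $A_\hi$, with the others. Then $Y=Y_\lo+Y_\hi$, where $Y_\lo=A_\lo X_\lo$ and $Y_\hi=A_\hi X_\hi$ are independent given $u$.

Apply Lemma \ref{lem:couple} to $A_\lo$, drawing $(\chi,\chi^0,T)$ independently of $(u,X_\hi)$. Let $X'$ be a further independent standard Gaussian matrix of the size of $X_\lo$. We realize $Y_\lo$, and define a companion, by
\begin{align*}
Y_\lo&=\chi u^\top+A_\lo X'(I-uu^\top),\\
Y_\lo^0&=\chi^0u^\top+A_\lo X'(I-uu^\top).
\end{align*}
Given $u$, the matrix $Y_\lo$ has the required law. Given $(u,X_\hi)$, the matrix $Y_\lo^0$ has the law of $A_\lo X'$ and is independent of $T$. Consequently,
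\begin{equation}\label{eq:indep}
(Y_\lo^0,T)\text{ is independent of }(u,Y_\hi).
\end{equation}
The rows of $Y_\lo$ and $Y_\lo^0$ agree outside $\Gamma(T)$, and
\begin{equation}\label{eq:budget}
\E|\Gamma(T)|\le\sum_{l:\,d_l\le D}d_l\Pr(l\in T)\le\frac{\eta DK}2+\frac{\Delta^2M}{2\eta}=\frac S2 .
\end{equation}
So the event $\mathcal E=\{|\Gamma(T)|\le S\}$ has probability at least $1/2$. Let $\mathcal S=\Gamma(T)$ on $\mathcal E$, and $\mathcal S=\emptyset$ otherwise. Drawing $X_\lo$ from its conditional law given $(u,Y_\lo)$ makes this an admissible joint law of samples and stragglers for each $u$.

On $\mathcal E$, the input of the decoder is a function of $(Y_\lo^0,T,Y_\hi)$. Condition on $(Y_\lo^0,T)$, and use (\ref{eq:indep}) and (\ref{eq:info}). Every decoder then satisfies
\begin{equation}\label{eq:bayes}
\E\norm{\hat\theta-\Delta u}^2\ge\frac{\Delta^2}2\Big(1-\frac{2I(u;Y_\hi)}{p_0}\Big).
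\end{equation}

\emph{Step 3: The heavily replicated samples.} There are at most $M/D$ of them. Let the columns of $V$ be an orthonormal basis of the row space of $A_\hi$. Then $Y_\hi$ is a function of $V^\top X_\hi$. Given $u$, this matrix has at most $K$ rows, which are independent with laws $\mathcal N(w_j\Delta u,I+\eta uu^\top)$. Here $w=V^\top\bm1$, so $\norm w^2\le M/D$. Mutual information is at most the average relative entropy with respect to any fixed law. Taking the standard Gaussian law and using (\ref{eq:choice}), we get
\[
I(u;Y_\hi)\le\frac{\Delta^2M}{2D}+\frac K2\big(\eta-\log(1+\eta)\big)\le\frac34\eta^2K .
\]

\emph{Step 4: Choice of $\eta$.} If $p_0\le3K$, take $\eta=\sqrt{p_0/(3K)}$. Then $I(u;Y_\hi)\le p_0/4$, and the right side of (\ref{eq:bayes}) is at least
\[
\frac{\Delta^2}4=\frac S{8M}\sqrt{\frac{p_0}{3K}} .
\]
Undoing the scaling gives $R(A)\gtrsim\delta^2S/(M\sqrt{Kr})$. If $p_0>3K$, then $S/\sqrt{Kr}\le1$ and Step 1 gives the same bound.

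If all column weights are at most $d$, we may instead take $\eta=S/(2dK)$. Then $D=d$ and $A_\hi$ is empty, so (\ref{eq:bayes}) gives $S^2/(8dKM)$. Together with Step 1, this proves (\ref{eq:tradeoff}).

\emph{Step 5: Heavy tails.} We use the standard two-point construction. Let $\pi=S/(2M)$, and put each $l\in[n]$ in a set $T$ independently with probability $\pi$. For one uniform sign $\varepsilon$ and a fixed unit vector $e$, let $X_l=\varepsilon\sigma\pi^{-1/q}e$ for $l\in T$, and $X_l=0$ otherwise. Given $\varepsilon$, the samples are i.i.d.\ with mean $\varepsilon\sigma\pi^{1-1/q}e$. Their centered $q$th absolute moment is
\[
\sigma^q(1-\pi)\big[(1-\pi)^{q-1}+\pi^{q-1}\big]\le\sigma^q .
\]
Since $\sigma\le\delta$, their law lies in $\mathcal P$.

We have $\E|\Gamma(T)|\le\pi M=S/2$. With probability at least $1/2$, all of $\Gamma(T)$ can therefore be made to straggle. The received messages are then zero, and $T$ is independent of $\varepsilon$. Hence $R(A)\ge\sigma^2\pi^{2-2/q}/2$, which supplies the last term of $\Psi$.
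\end{IEEEproof}

\section{Proof of Corollary \ref{cor:admm}}\label{app:admm}
The decoded gradients may be biased, so we need a bound that allows arbitrary errors $e_k=\mathcal G^k-\nabla f_{i_k}(x_{i_k}^k)$.

\begin{lemma}\label{lem:admm}
There is $\rho_0(N,\mu,L)$ such that, for $\rho\ge\rho_0$, there are $\beta\in(0,1)$ and $C$, depending only on $N,\mu,L,\rho$, with
\[
\norm{x_{i_k}^{k+1}-x^*}\le C\phi\beta^k+C\sum_{j=1}^k\beta^{k-j}\norm{e_j}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\alpha=1/\rho$ and $a_k=x_{i_k}^{k+1}-x^*$. For $k\le0$, extend $i_k$ periodically and put $a_k=-x^*$ and $e_k=-\nabla f_{i_k}(0)$. For all $k$, define
\[
g_k=\nabla f_{i_k}(x^*+a_{k-N})-\nabla f_{i_k}(x^*)+e_k .
\]
The updates (\ref{eq:admm}) give $y_{i_k}^{k+1}=\mathcal G^k$ and $z^k=\frac1N\sum_i(x_i^k-\alpha y_i^k)$. Since $\sum_i\nabla f_i(x^*)=0$, we obtain for $k\ge1$
\begin{align*}
a_k&=\frac1N\sum_{j=1}^Na_{k-j}-\alpha w_k,\\
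w_k&=\frac1N\sum_{j=1}^Ng_{k-j}+g_k-g_{k-N}.
\end{align*}

For $\alpha=0$, the state $(a_{k-1},\dots,a_{k-2N})$ is updated by a stochastic matrix $\Pi$ with a single closed class, which is aperiodic. Its stationary vector has entries $\pi_j=2(N+1-j)/(N(N+1))$ for $j\le N$, and zero otherwise. Thus $\Pi-\bm1\pi^\top$ contracts some inner product norm $|\cdot|_*$ on $\R^{2N}$ by a factor $\beta_0<1$. The same holds for the induced norm on $\R^{2N}\otimes\R^p$.

Put $c_k=\sum_j\pi_ja_{k-j}$, $s_k=(a_{k-j}-c_k)_{j=1}^{2N}$ and $E_k=\sum_{j=0}^N\norm{e_{k-j}}$. Then $c_{k+1}=c_k-\alpha\pi_1w_k$. With $\bar f=\frac1N\sum_if_i$, Lipschitz continuity gives
\[
\norm{w_k-\nabla\bar f(x^*+c_k)}\le C_1(|s_k|_*+E_k).
\]
Here $C_1$, and $C_2$ below, depend only on $N$ and $L$. For $\alpha\pi_1\le1/L$, a gradient step on $\bar f$ contracts by $1-\alpha\pi_1\mu$. Hence
\begin{align*}
\norm{c_{k+1}}&\le(1-\alpha\pi_1\mu)\norm{c_k}+C_2\alpha(|s_k|_*+E_k),\\
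|s_{k+1}|_*&\le\beta_0|s_k|_*+C_2\alpha(\norm{c_k}+|s_k|_*+E_k).
\end{align*}
Let $V_k=\norm{c_k}+\sqrt\alpha\,|s_k|_*$ and $\beta=1-\alpha\pi_1\mu/2$. For all small $\alpha$, these inequalities give $V_{k+1}\le\beta V_k+2C_2\alpha E_k$. Unroll this recursion, using $\norm{x^*}\le\phi/\mu$ and $\norm{e_j}\le\phi$ for $j\le0$. Since $\norm{a_k}$ is at most a constant times $V_{k+1}$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:admm}]
\emph{Part 1).} Choose $k=O(\log(1/\upsilon))$ with $C\phi\beta^k\le\sqrt\upsilon/2$. Set
\[
\upsilon_j=\Big(\frac{1-\sqrt\beta}{2C}\Big)^2\upsilon\,\beta^{-(k-j)},\qquad j=1,\dots,k .
\]
By Theorem \ref{thm:upper}, applied conditionally on the past, $\E\norm{e_j}^2\le\upsilon_j$ holds for a load with
\[
Kb_j\lesssim K+\frac{\delta^2}{\upsilon_j}\Big(1+\frac S{\sqrt{Kr}}\Big)+S\Big(\frac{\sigma^2}{\upsilon_j}\Big)^{\frac q{2q-2}}.
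\]
Lemma \ref{lem:admm} and Minkowski's inequality give $\E\norm{x_{i_k}^{k+1}-x^*}^2\le\upsilon$. The last two terms form geometric series in $j$, and summing gives the stated cost.

\emph{Part 2).} Give every agent the loss $F_i(x;\xi)=\frac\mu2\norm x^2-\ip x\xi$ with $\xi\sim P$. Then $x^*=\theta_P/\mu$. Up to terms known to the method, the messages of all iterations are those of one block diagonal code applied to the samples $\xi_l$. This code has $kK$ rows, and its number of nonzero entries is at most the total number of evaluations.

Steps 1--4 of Appendix \ref{app:lower} use $K$, $M$ and $n$ only as upper bounds on the numbers of rows, nonzero entries and columns. We repeat them with $kK$ in place of $K$ and with $M$ bounding the total cost. Apply Lemma \ref{lem:couple} separately in each iteration, and erase the resulting set whenever it has at most $S$ elements. The stragglers then depend only on the current samples. The bound (\ref{eq:budget}) holds for the sum of the sizes of these sets, so with probability at least $1/2$ all of them are erased. We obtain
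\[
\mu^2\,\E\norm{\hat x-x^*}^2\gtrsim\frac{\delta^2}M\Big(1+\frac S{\sqrt{kKr}}\Big)
\]
for the output $\hat x$, under one of the two priors. For exact codes, Step 1 with $n\le M/(S+1)$ gives $\delta^2(S+1)/M$ on the right instead.

It remains to respect the bound $\phi$. Under each prior, the Bayes risk for $\theta_P$ is at least $\norm{\theta_P}^2/4$. Choose $M$ so that $\norm{\theta_P}^2=8\mu^2\upsilon$, which is at most $\phi^2$ for small $\upsilon$. Assumption \ref{as:loss} then holds, and a method with total cost at most $M$ has error at least $2\upsilon$. These values of $M$ have the stated orders.
\end{IEEEproof}

\end{document}
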